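\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bbm,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tC}{\widetilde{\mathbf{C}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\DC}{\mathrm{DC}}

\begin{document}

\title{Minimal Flux Formulations of Near-Linear Size for\\ Supervised Optimal Transport at Mesh Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Supervised optimal transport (sOT) forbids prescribed pairs of locations and moves as much mass as possible at the least cost. Cang, Nie and Zhao asked whether it has a minimal flux formulation, and whether it can be solved efficiently without entropic regularization. We answer both questions at mesh accuracy in every fixed dimension $d$. Suppose that the cost $c(x,y)$, and the function $g(x,y)$ whose positivity forbids a pair, are differences of Lipschitz convex functions on a cube. We construct a flux formulation with one unknown per data point and $O(\eps^{-d}\log^{d+1}(1/\eps))$ further unknowns. It admits every pair with $g\le0$, excludes every pair with $g>\eps$, and reproduces the cost within $\eps$. On a grid of $N$ points, with $\eps$ equal to the mesh size, this is $O(N\log^{d+1}N)$ unknowns. Given value and subgradient oracles and polynomially bounded integer masses, sOT is solved to this accuracy in time $N^{1+o(1)}$. The size is optimal for this class up to logarithms, and near-linear size fails in $C^{1,\alpha}$ for every $\alpha<1$. For the quadratic cost with a Euclidean cutoff on a grid, we also enforce the forbidden pairs exactly, keeping mesh accuracy in the cost, in time $N^{5/4+o(1)}$ for $d=2$ and $N^{7/5+o(1)}$ for $d=3$.
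\end{abstract}

\maketitle

\section{Introduction}

Optimal transport (OT) between two distributions on $N$ points is a linear program with $N^2$ unknowns. When the cost is a norm of the displacement, Beckmann's formulation \cite{Beckmann} replaces the transport plan by a flux with prescribed divergence. On a grid this leaves $O(N)$ unknowns, and it underlies fast solvers for the earth mover's distance \cite{LingOkada,LiRyu,Bassetti}.

Supervised optimal transport (sOT), introduced by Cang, Nie and Zhao \cite{sOT}, allows infinite entries in the cost matrix. The transported mass is maximized first, and the cost is minimized second. The main example is a cutoff on the distance that mass may travel. In \cite{sOT} the problem is solved by entropic regularization. That paper closes by asking for an efficient unregularized solver, and whether a degree-one homogeneous cost with an $\infty$-pattern has a minimal flux formulation. The difficulty is that a flux forgets where its mass came from. Many allowed short moves add up to a forbidden long one, so a flux between neighboring grid points cannot enforce a cutoff. Auxiliary nodes are needed, and the question is how many. The complete bipartite graph has $N^2$ arcs, and recording the distance traveled adds a dimension to the grid.

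Smaller networks are known in special situations. Without forbidden pairs, spanners give near-linear approximation schemes for the Euclidean cost \cite{FoxLu}. Costs that separate along the coordinates have exact networks with $dN^{1+1/d}$ arcs \cite{Auricchio}, which Jacobs and Phillips \cite{JacobsPhillips} combine with the almost-linear time flow algorithms of \cite{Chen,Brand}. With forbidden pairs, the closest work is that of Cabello, Cheng, Cheong and Knauer \cite{Cabello}. They maximize the mass, without a cost, by covering the allowed pairs with complete bipartite graphs. For arbitrary sets of $N$ points and any $\delta>0$, this takes time $O(N^{1+\delta})$ for a box cutoff and $O(N^{4/3+\delta})$ for a Euclidean cutoff in the plane.

Here we show that, in fixed dimension and at the accuracy of the mesh, near-linear size is possible in great generality. We assume only that the cost and the function defining the forbidden pairs are differences of Lipschitz convex functions of $(x,y)$. This includes every power $p\ge1$ of every norm, every convex cutoff, all $C^{1,1}$ data, and finite unions and intersections of such constraints. Homogeneity, smoothness and translation invariance are not needed. Accuracy $\eps$, in both the cost and the constraint, takes $O(\eps^{-d}\log^{d+1}(1/\eps))$ arcs besides one arc per data point (Theorem \ref{thm:main}). With oracle access to the data and polynomially bounded integer masses, this yields an unregularized solver whose running time is almost linear in that size (Theorem \ref{thm:solver}). The exponent $d$ is optimal for the class, and it increases when $C^{1,1}$ is replaced by $C^{1,\alpha}$ with $\alpha<1$ (Theorem \ref{thm:sharp}).

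We then remove the tolerance in the constraint for the examples of \cite{sOT} on a grid. The $l^1$ cost with an $l^1$ cutoff has an exact formulation of near-linear size (Corollary \ref{cor:l1}). For the quadratic cost with a Euclidean cutoff, the exact $\infty$-pattern is obtained with $N^{5/4+o(1)}$ arcs in the plane and $N^{7/5+o(1)}$ arcs in space (Theorem \ref{thm:exact}). In particular, the exact $\infty$-Wasserstein distance between two images with $N$ pixels and polynomially bounded integer intensities can be computed in time $N^{5/4+o(1)}$. For full grids this improves the exponent $4/3$ of \cite{Cabello}.

Our network is a min-plus relative of the butterfly algorithm \cite{MichielssenBoag,Candes} and of Brady's fast Radon transform \cite{Brady}. As mass advances, the network learns more about its destination and forgets more about its origin. For a smooth cost without constraints, the cubes of the butterfly algorithm would suffice. We use anisotropic cells adapted to the kinks of the cost and to the boundary of the forbidden set. They are functional versions of Macbeath regions, whose use in hierarchies of nets and in counting by polarity goes back to \cite{AbdelkaderMount,Arya}. The main estimate, Lemma \ref{lem:packing}, counts these cells in the product form that a network requires. It follows from an $L^2$ bound on the volume of approximate subdifferentials.

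\section{Minimal flux formulation of sOT}

In this section, we recall sOT, define its flux formulations, and state the main theorem. The dimension $d$ is fixed throughout. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure.

\subsection{The sOT problem}

Let $\Omega=[0,1]^d$. Let $X=(x_i)_{i\le n}$ and $Y=(y_j)_{j\le m}$ be points of $\Omega$ carrying masses $\ba\in\R^n_+$ and $\bb\in\R^m_+$. Put
\[
\mathbf U(\le\ba,\le\bb)=\{\bP\in\R_+^{n\times m}:\ \bP\one\le\ba,\ \bP^T\one\le\bb\}.
\]
For a matrix $\bC$ with entries in $[0,\infty]$, with the convention $0\cdot\infty=0$, let
\[
V(\theta;\bC)=\min\{\langle\bP,\bC\rangle:\ \bP\in\mathbf U(\le\ba,\le\bb),\ \langle\bP,\one\rangle=\theta\}.
\]
Let $\bar\theta(\bC)$ be the largest $\theta$ for which this is finite. The sOT problem of \cite{sOT} and its penalized form are
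\begin{align}
L_{\mathrm{sOT}}(\bC)&=V(\bar\theta(\bC);\bC),\label{eq:sot}\\
L_\gamma(\bC)&=\min_{\bP\in\mathbf U(\le\ba,\le\bb)}\langle\bP,\bC\rangle+\gamma\big(\|\ba-\bP\one\|_1+\|\bb-\bP^T\one\|_1\big).\label{eq:pen}
\end{align}
Our cost matrices come from a cost $c\ge0$ and a constraint function $g$ on $\Omega\times\Omega$:
\[
C^s_{ij}=\begin{cases}c(x_i,y_j),& g(x_i,y_j)\le s,\\ \infty,& g(x_i,y_j)>s,\end{cases}
\qquad \bC=\bC^0 .
\]

We denote by $\DC(\Lambda)$ the class of functions on $\Omega\times\Omega$ of the form $F-G$, where $F,G:\R^{2d}\to\R$ are convex and $\Lambda$-Lipschitz.

\begin{remark}\label{rem:dc}
A convex Lipschitz function on $\Omega\times\Omega$ extends to $\R^{2d}$ with the same constant. Hence every $C^{1,1}$ function, and every Lipschitz semiconvex or semiconcave function, belongs to some $\DC(\Lambda)$. So does $\|x-y\|^p$ for any norm and any $p\ge1$. For a nonempty closed convex set $K$, the function $\operatorname{dist}(y-x,K)$ belongs to $\DC(\sqrt2)$. Finally, the identity
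\[
\max\{F-G,\bar F-\bar G\}=\max\{F+\bar G,\bar F+G\}-(G+\bar G)
\]
shows that finite maxima and minima are allowed. Constraints may therefore be combined by finite intersections and unions.
\end{remark}

\subsection{Flux networks}

A \emph{network} is a finite directed graph with arc lengths $\ell_e\ge0$, whose nodes include disjoint copies of $X$ and $Y$, the \emph{terminals}. For a flux $\mathbf f=(f_e)\ge0$, let $\operatorname{div}\mathbf f$ be outflow minus inflow. The associated \emph{minimal flux problem} is
\begin{equation}\label{eq:flux}
\min_{\substack{\mathbf f\ge0\\ \boldsymbol\mu\in[0,\ba],\ \boldsymbol\nu\in[0,\bb]}}\ \sum_e\ell_ef_e+\gamma(\|\boldsymbol\mu\|_1+\|\boldsymbol\nu\|_1),
\qquad
\operatorname{div}\mathbf f=\begin{cases}\ba-\boldsymbol\mu&\text{on }X,\\ \boldsymbol\nu-\bb&\text{on }Y,\\0&\text{elsewhere.}\end{cases}
\end{equation}
This is a weighted $l^1$ minimization under a divergence constraint. Let $\widetilde C_{ij}\in[0,\infty]$ be the length of a shortest path from $x_i$ to $y_j$.

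\begin{lemma}\label{lem:equiv}
For fixed $(\boldsymbol\mu,\boldsymbol\nu)$, the least value of $\sum_e\ell_ef_e$ in \eqref{eq:flux} equals the least value of $\langle\bP,\tC\rangle$ over plans with marginals $\ba-\boldsymbol\mu$ and $\bb-\boldsymbol\nu$. In particular, \eqref{eq:flux} has the value $L_\gamma(\tC)$.
\end{lemma}

\begin{proof}
A plan of finite cost can be routed along shortest paths. Conversely, a flux decomposes into cycles and paths from $X$ to $Y$. The endpoints of these paths define a plan that costs no more than the flux.
\end{proof}

We call the network \emph{$\eps$-accurate} if, entrywise,
\begin{equation}\label{eq:accurate}
\bC^\eps\le\tC\le\bC+\eps .
\end{equation}
Every allowed pair is then available at its cost up to $\eps$, and no pair with $g>\eps$ is available. For all masses, all $\theta$ and all $\gamma\ge0$, it follows that
\begin{equation}\label{eq:sandwich}
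\begin{gathered}
\bar\theta(\bC)\le\bar\theta(\tC)\le\bar\theta(\bC^\eps),\qquad
V(\theta;\bC^\eps)\le V(\theta;\tC)\le V(\theta;\bC)+\eps\theta,\\
L_\gamma(\bC^\eps)\le L_\gamma(\tC)\le L_\gamma(\bC)+\eps\|\ba\|_1 .
\end{gathered}
\end{equation}
Rounding arbitrary measures to a grid of mesh size $h$ already perturbs $c$ and $g$ by an amount of order $h$. We therefore refer to $\eps\asymp h$ as mesh accuracy.

\begin{theorem}\label{thm:main}
Let $c,g\in\DC(1)$ with $0\le c\le1$, and let $0<\eps\le1/2$. For all $X$ and $Y$ there is an acyclic $\eps$-accurate network with at most
\[
n+m+O\big(\eps^{-d}\log^{d+1}(1/\eps)\big)
\]
arcs. No arc enters $X$ or leaves $Y$, and every path has $O(\log(1/\eps))$ arcs.
\end{theorem}

For $c,g\in\DC(\Lambda)$ with $0\le c\le\Lambda$, replace $\eps$ by $\eps/\Lambda$ in the bound. Other cubes are handled by rescaling. Applying the theorem to $g+\eps$ gives a network that uses no forbidden pair and admits every pair with $g\le-\eps$. The proof occupies the next two sections.

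\section{Cells adapted to the cost and the constraint}

Write $g=F-G$ as in the definition of $\DC(1)$. Then $g_+=\max\{F,G\}-G$. We can thus fix convex functions $F_0,\dots,F_4$ on $\R^{2d}$, the last four being $1$-Lipschitz, such that
\[
F_0(z)=\tfrac12|z|^2,\qquad c=F_1-F_2,\qquad g_+=F_3-F_4 .
\]
These formulas extend $c$ and $g_+$ to $\R^{2d}$, and $g_+\ge0$ everywhere. Let $\nabla F_i(z)$ be a fixed choice of subgradient, and define $\nabla c$ and $\nabla g_+$ by taking differences. Vectors of $\R^{2d}$ are written $v=(v^1,v^2)$ with $v^1,v^2\in\R^d$.

\subsection{Local norms}

Let $F_i^*$ be the Legendre transform of $F_i$, and put
\[
\Gamma_i(z,p)=F_i(z)+F_i^*(p)-\langle p,z\rangle\ge0 .
\]
For $t>0$, the $t$-subdifferential is the nonempty compact convex set
\[
\partial_tF_i(z)=\{p:\Gamma_i(z,p)\le t\}=\{p:\ F_i(z+v)\ge F_i(z)+\langle p,v\rangle-t\ \text{ for all }v\}.
\]
Define
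\[
D_t(z)=\sum_{i=0}^4\partial_tF_i(z),\qquad w_{z,t}(v)=\max_{p,q\in D_t(z)}\langle p-q,v\rangle .
\]
Then $w_{z,t}=\sum_iw^i_{z,t}$, where $w^i_{z,t}$ is the corresponding width of $\partial_tF_i(z)$. The local norm at the point $z$ and the scale $t$ is
\[
\|v\|_{z,t}=\frac{w_{z,t}(v^1,0)+w_{z,t}(0,v^2)}{t}\ \ge\ \frac{w_{z,t}(v)}t .
\]
The set $\partial_tF_0(z)$ is a ball of radius $\sqrt{2t}$, and the other four sets lie in the unit ball. Hence
\begin{equation}\label{eq:rough}
\sqrt{8t}\,|v|\le w_{z,t}(v)\le(\sqrt{8t}+8)|v| .
\end{equation}

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] If $0<s\le t$, then $\|\cdot\|_{z,t}\le\|\cdot\|_{z,s}\le(t/s)\|\cdot\|_{z,t}$.
\item[(b)] If $\|\bar z-z\|_{z,t}\le1/2$, then for every $i$,
\[
\partial_{t/2}F_i(\bar z)\subset\partial_tF_i(z)\subset\partial_{2t}F_i(\bar z),
\qquad\text{and}\qquad
\tfrac12\|\cdot\|_{z,t}\le\|\cdot\|_{\bar z,t}\le2\|\cdot\|_{z,t}.
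\]
\item[(c)] Under the same assumption,
\[
|c(\bar z)-c(z)-\langle\nabla c(z),\bar z-z\rangle|\le t/2,\qquad g_+(\bar z)\le2g_+(z)+t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p_0=\nabla F_i(z)$. The function $\Gamma_i(z,\cdot)$ is convex and vanishes at $p_0$. So
\[
p_0+(s/t)(\partial_tF_i(z)-p_0)\subset\partial_sF_i(z)\subset\partial_tF_i(z),
\]
which gives
\begin{equation}\label{eq:doubling}
w^i_{z,s}\le w^i_{z,t}\le(t/s)\,w^i_{z,s}.
\end{equation}
Summing over $i$ proves (a).

(b) Put $v=\bar z-z$, so that $w^i_{z,t}(v)\le t/2$. The subgradient inequality at $z$ gives
\begin{equation}\label{eq:gap}
\Gamma_i(z,p)\le\Gamma_i(\bar z,p)+\langle p-p_0,v\rangle .
\end{equation}
Let $p\in\partial_{t/2}F_i(\bar z)$, and let $r=\Gamma_i(z,p)$, which is finite. If $r>t$, then \eqref{eq:gap} and \eqref{eq:doubling} give $r\le t/2+w^i_{z,r}(v)\le t/2+r/2$, a contradiction. This proves the first inclusion.

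In particular $\bar p_0=\nabla F_i(\bar z)$ lies in $\partial_tF_i(z)$. For $p\in\partial_tF_i(z)$, exchanging the two points in \eqref{eq:gap} gives $\Gamma_i(\bar z,p)\le t+\langle\bar p_0-p,v\rangle\le3t/2$. This proves the second inclusion. The comparison of norms follows from the two inclusions and \eqref{eq:doubling}.

(c) For each $i$,
\[
0\le F_i(\bar z)-F_i(z)-\langle p_0,v\rangle\le\langle\bar p_0-p_0,v\rangle\le t/2 .
\]
This gives the first bound, and the same bound for $g_+$. Adding the latter for $v$ and $-v$ gives $g_+(z+v)+g_+(z-v)\le2g_+(z)+t$. Now use $g_+(z-v)\ge0$.
\end{proof}

\subsection{Counting the cells}

The space of pairs has dimension $2d$. We show that shrinking the scale from $t$ to $s$ nevertheless multiplies the number of cells by only $(t/s)^d$. We use two consequences of John's theorem. A convex body $K\subset\R^d$ satisfies $|K-K|\asymp|K|$. If $K=-K$, its polar body satisfies $|K|\,|K^\circ|\asymp1$.

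\begin{lemma}\label{lem:L2}
Let $U,P\subset\R^d$ be compact. Let $x\mapsto S(x)\subset P$ be a set-valued map on $U$ with convex values and closed graph. Suppose that, for some $s>0$,
\[
\langle p-\bar p,x-\bar x\rangle\ge-s\qquad\text{whenever }p\in S(x),\ \bar p\in S(\bar x).
\]
Then $\int_U|S(x)|^2\,dx\lesssim s^d|P|$.
\end{lemma}

\begin{proof}
Write a pair of points of $S(x)$ as $q+r$ and $q-r$. By convexity, $q\in S(x)\subset P$. Therefore
\[
\int_U|S(x)|^2dx=2^d\int_P|E_q|\,dq,\qquad E_q=\{(x,r):\ q+r,\ q-r\in S(x)\}.
\]
Let $A$ and $B$ be the projections of the compact set $E_q$ on the variables $x$ and $r$. If $(x,r)\in E_q$ and $\bar x\in A$, then $q\in S(\bar x)$. The hypothesis then gives $|\langle r,x-\bar x\rangle|\le s$. Consequently $|\langle r,u\rangle|\le2s$ for all $r\in B$ and all $u\in K:=\operatorname{conv}(A-A)$.

If $K$ has empty interior, then $|E_q|=0$. Otherwise $|E_q|\le|A|\,|B|\le|K|\,|2sK^\circ|\lesssim s^d$.
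\end{proof}

\begin{lemma}\label{lem:packing}
Let $0<s\le t/2$, $0<\delta\le1$ and $\zeta\in\R^{2d}$. Suppose that $z_1,\dots,z_M$ satisfy
\[
\|z_k-\zeta\|_{\zeta,t}\le1/4,\qquad \|z_k-z_j\|_{z_j,s}>\delta\quad(j<k).
\]
Then $M\lesssim\delta^{-2d}(t/s)^d$.
\end{lemma}

\begin{proof}
Step I. Let $S_s(z)$ and $T_s(z)$ be the projections of $D_s(z)$ on the two factors of $\R^d\times\R^d$. The unit ball of $u\mapsto\|(u,0)\|_{z,s}$ is $s(S_s(z)-S_s(z))^\circ$, whose volume is comparable to $s^d/|S_s(z)|$. The same holds for the second factor. Hence the unit ball of $\|\cdot\|_{z,s}$ has volume comparable to $1/\rho(z)$, where
\[
\rho(z)=s^{-2d}\,|S_s(z)|\,|T_s(z)| .
\]
Put
\[
B_k=\{z:\|z-z_k\|_{z_k,s}\le\delta/8\},\qquad B=\{z:\|z-\zeta\|_{\zeta,t}\le1/2\}.
\]
If $B_j$ and $B_k$ had a common point, with $j<k$, Lemma \ref{lem:local}(b) would give $\|z_k-z_j\|_{z_j,s}\le\delta/8+4\delta/8<\delta$. So these sets are disjoint. For $z\in B_k$, Lemma \ref{lem:local} gives
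\[
\|z-z_k\|_{\zeta,t}\le2\|z-z_k\|_{z_k,t}\le2\|z-z_k\|_{z_k,s}\le1/4,
\]
so $B_k\subset B$. It also gives $\rho\asymp\rho(z_k)$ on $B_k$. Therefore
\begin{equation}\label{eq:volume}
M\delta^{2d}\lesssim\int_B\rho(z)\,dz .
\end{equation}

Step II. Write $S=S_t(\zeta)$ and $T=T_t(\zeta)$. By Lemma \ref{lem:local}(b), $S_s(z)\subset S$ and $T_s(z)\subset T$ for $z\in B$. Adding the defining inequalities of the five $s$-subdifferentials at two points gives
\[
\langle p-\bar p,z-\bar z\rangle\ge-10s\qquad\text{for }p\in D_s(z),\ \bar p\in D_s(\bar z).
\]
The maps $\partial_sF_i$ are locally bounded and have closed graphs, so the same holds for $S_s$. For each fixed $y$, Lemma \ref{lem:L2} therefore applies to $x\mapsto S_s(x,y)$ on the section of $B$ at $y$. The values of $y$ with a nonempty section form a set of measure $O(t^d/|T|)$. Using also the symmetric argument, we obtain
\[
\int_B|S_s(z)|^2dz\lesssim(st)^d\,\frac{|S|}{|T|},\qquad
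\int_B|T_s(z)|^2dz\lesssim(st)^d\,\frac{|T|}{|S|}.
\]
The Cauchy--Schwarz inequality gives $\int_B\rho\lesssim s^{-2d}(st)^d=(t/s)^d$. Together with \eqref{eq:volume}, this proves the lemma.
\end{proof}

\subsection{Local coordinates}

To place lattices in the cells, we replace the local norms by explicit equivalent ones. Put $\kappa=132d$.

\begin{lemma}\label{lem:proxy}
For every $z$ and $t$ there are invertible $d\times d$ matrices $A^1,A^2$ such that the norm $[v]_{z,t}=\|A^1v^1\|_\infty+\|A^2v^2\|_\infty$ satisfies
\[
\|v\|_{z,t}\le[v]_{z,t}\le\kappa\|v\|_{z,t}.
\]
They can be found with $O(1+|\log t|)$ arithmetic operations and evaluations of the $F_i$.
\end{lemma}

\begin{proof}
The two factors are treated alike. Write $\|u\|=\|(u,0)\|_{z,t}$, $v=(u,0)$ and $H=\sum_iF_i$. Consider the symmetric convex set
\[
K=\{u\in\R^d:\ H(z+v)+H(z-v)-2H(z)\le t\}.
\]
If $\|u\|\le1/2$, then $\nabla F_i(z\pm v)\in\partial_tF_i(z)$ by Lemma \ref{lem:local}(b). The second difference of $H$ is then at most $w_{z,t}(v)\le t/2$, so $u\in K$. Conversely,
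\[
w^i_{z,t}(v)\le F_i(z+v)+F_i(z-v)-2F_i(z)+2t,
\]
so $\|u\|\le11$ on $K$.

We maintain a matrix $W$ with columns in $K$. By \eqref{eq:rough}, we may start from $W=\frac1{22}\min\{t,1\}I$. Test whether $W\lambda\in K$ for some $\lambda\in d^{-1}\Z^d$ with $2\le\|\lambda\|_\infty\le4$. If so, replace a column $j$ with $|\lambda_j|\ge2$ by $W\lambda$. This at least doubles $|\det W|$. By \eqref{eq:rough}, the process stops after $O(1+|\log t|)$ steps.

Suppose that at termination $W\lambda^0\in K$ with $\|\lambda^0\|_\infty=6$. A point $\lambda$ of $d^{-1}\Z^d$ nearest to $\lambda^0/2$ satisfies $\|2\lambda-\lambda^0\|_1\le1$. Hence $W(2\lambda-\lambda^0)\in K$, and $W\lambda\in K$ by convexity. This contradicts termination. Thus
\[
W[-1/d,1/d]^d\subset K\subset W[-6,6]^d,
\]
and $A^1=11d\,W^{-1}$ has the required property.
\end{proof}

\section{Construction of the network}

\subsection{A hierarchy of cells}

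Put $\tau=\eps/3$ and $t_l=2^l\tau$. By \eqref{eq:rough}, we can choose $L\ge1$ with $t_L\asymp1$ such that $[z]_{0,t_L}\le1/16$ for all $z\in\Omega\times\Omega$. Then $2^L\asymp1/\eps$.

A \emph{cell} of level $l$ is a labeled point $\zeta\in\R^{2d}$, equipped with $w_\zeta=w_{\zeta,t_l}$, $\|\cdot\|_\zeta=\|\cdot\|_{\zeta,t_l}$ and $[\cdot]_\zeta=[\cdot]_{\zeta,t_l}$. The following procedure builds sets $Z_l$ of cells and links between consecutive levels. The parameter $k$ limits the number of cells that are compared with each other.

\begin{tcolorbox}
Construction of the hierarchy

\medskip
Input: an integer $1\le k\le L$. Set $\beta=1/(512\kappa)$ and $Z_L=\{0\}$. The cell $0$ is its own \emph{root}.

General step: for $l=L-1,\dots,0$, do the following.
\begin{enumerate}
\item For each $\zeta^+\in Z_{l+1}$, choose $O(1)$ \emph{candidates} in the ball $\{\omega:[\omega-\zeta^+]_{\zeta^+}\le1/16\}$, so that every point of this ball is within $[\cdot]_{\zeta^+}$-distance $\beta$ of a candidate.
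\item Let $r$ be the root of $\zeta^+$. Discard a candidate $\omega$ of $\zeta^+$ if $[\omega-r]_r>1/8$.
\item Process the remaining candidates one at a time, keeping an initially empty list $Z_l(r)$ for each root. If some $\zeta\in Z_l(r)$ has $[\omega-\zeta]_\zeta\le1/32$, link $\zeta^+$ to one such $\zeta$. Otherwise add $\zeta=\omega$ to $Z_l(r)$ and link $\zeta^+$ to it.
\item Let $Z_l$ be the disjoint union of the lists. A cell of $Z_l(r)$ is its own root if $k$ divides $L-l$, and has root $r$ otherwise.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:hier}
There is $C_0\ge1$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\zeta^+\in Z_{l+1}$ is linked to $\zeta\in Z_l$, then $\partial_{t_l}F_i(\zeta)\subset\partial_{t_{l+1}}F_i(\zeta^+)$ for all $i$.
\item[(b)] For every $z\in\Omega\times\Omega$ there is a chain of linked cells $\zeta_L,\dots,\zeta_0$ with $[z-\zeta_l]_{\zeta_l}\le1/16$ for all $l$.
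\item[(c)] Each cell has $O(1)$ links to the next lower level, and $\#Z_l\le C_0^{\lceil L/k\rceil}2^{d(L-l)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All changes of norm below use Lemma \ref{lem:local}(a) and (b).

(a) Let $\omega$ be the candidate that produced the link. Then
\[
\|\omega-\zeta\|_{\zeta^+}\le2\|\omega-\zeta\|_{\omega,t_{l+1}}\le2\|\omega-\zeta\|_{\omega,t_l}\le4\|\omega-\zeta\|_\zeta\le1/8 .
\]
Hence $\|\zeta-\zeta^+\|_{\zeta^+}\le3/16$, and Lemma \ref{lem:local}(b) gives the inclusion.

(b) Suppose that the chain has been built down to $\zeta^+=\zeta_{l+1}$. By step 4, the root $r$ of $\zeta^+$ is a member of this chain, so $[z-r]_r\le1/16$. Choose a candidate $\omega$ of $\zeta^+$ with $[z-\omega]_{\zeta^+}\le\beta$. Then
\[
\|z-\omega\|_{z,t_{l+1}}\le2\beta,\qquad \|z-\omega\|_{z,t_l}\le4\beta .
\]
The level of $r$ is at least $l+1$, so the first bound gives $[z-\omega]_r\le4\kappa\beta<1/16$. Thus $\omega$ is not discarded. Let $\zeta_l$ be the cell to which it links $\zeta^+$. The second bound gives
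\[
\|z-\omega\|_{\zeta_l}\le2\|z-\omega\|_{\omega,t_l}\le16\beta .
\]
Therefore $[z-\zeta_l]_{\zeta_l}\le16\kappa\beta+1/32=1/16$.

(c) Each candidate produces at most one link. If $r$ has level $l^*>l$, the list $Z_l(r)$ satisfies the hypotheses of Lemma \ref{lem:packing} with $\zeta=r$, $t=t_{l^*}$, $s=t_l$ and $\delta=1/(32\kappa)$. So it has at most $C_02^{d(l^*-l)}$ elements. There are at most $\lceil L/k\rceil$ generations of roots above level $l$, and multiplying these bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Step I. We define the graph, at first with weights of either sign. Put
\[
\sigma=\frac1{16\kappa(L+1)}.
\]
Let $\zeta\in Z_l$, and let $A^1$ be its matrix from Lemma \ref{lem:proxy}. For $u\in\R^d$, abbreviate $[u]_\zeta=[(u,0)]_\zeta$ and $w_\zeta(u)=w_\zeta(u,0)$. Let $\pi_\zeta$ round a point of $\R^d$ to a $[\cdot]_\zeta$-nearest point of the lattice $\zeta^1+2^{-l}\sigma(A^1)^{-1}\Z^d$. Then
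\begin{equation}\label{eq:round}
w_\zeta(\xi-\pi_\zeta\xi)\le t_l\,2^{-l}\sigma=\sigma\tau\qquad\text{for all }\xi\in\R^d .
\end{equation}
The \emph{source nodes} of $\zeta$ are the pairs $(\zeta,\xi)$, where $\xi$ is a lattice point with $[\xi-\zeta^1]_\zeta\le1/8$. There are $O((2^l/\sigma)^d)$ of them. Every $\zeta\in Z_0$ with $g_+(\zeta)\le\tau$ also receives a node called its \emph{hub}. Writing $\nabla_1c$ for the first $d$ components of $\nabla c$, we insert the following arcs.
\begin{itemize}
\item From each $x\in X$ to $(\zeta,\pi_\zeta x)$, where $\zeta$ is the top cell, with weight $\langle\nabla_1c(\zeta),x-\pi_\zeta x\rangle$.
\item For each link from $\zeta^+$ to $\zeta$, from each source node $(\zeta^+,\xi)$ to $(\zeta,\pi_\zeta\xi)$, if the latter is a node, with weight $\langle\nabla_1c(\zeta),\xi-\pi_\zeta\xi\rangle$.
\item For each $\zeta$ with a hub, from each source node $(\zeta,\xi)$ to the hub, with weight $\frac12c(\zeta)+\langle\nabla_1c(\zeta),\xi-\zeta^1\rangle$.
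\end{itemize}
Target nodes and their arcs are defined in the same way in the second factor. Their arcs are reversed, so that they lead from the hubs to $Y$.

By Lemma \ref{lem:hier}(c), the number of arcs not incident to a terminal is at most a constant times
\begin{equation}\label{eq:size}
\sum_{l=0}^L\#Z_l\,(2^l/\sigma)^d\lesssim C_0^{\lceil L/k\rceil}L^{d+1}2^{dL}.
\end{equation}
For $k=L$ this is the bound in the theorem. Every path from $X$ to $Y$ has $2L+4$ arcs.

Step II. We bound the accumulated rounding. Let $\zeta_L,\dots,\zeta_0$ be any chain of linked cells. Put $\xi_{L+1}=x$ and $\xi_l=\pi_{\zeta_l}\xi_{l+1}$. By Lemma \ref{lem:hier}(a), $w_{\zeta_l}\le w_{\zeta_j}$ for $j\ge l$. Summing \eqref{eq:round} over the levels $j\ge l$ gives
\begin{equation}\label{eq:drift}
[x-\xi_l]_{\zeta_l}\le\frac{\kappa(L+1)\sigma\tau}{t_l}\le\frac1{16}.
\end{equation}
The same lemma shows that $\nabla F_i(\zeta_0)$ and $\nabla F_i(\zeta_l)$ both lie in $\partial_{t_l}F_i(\zeta_l)$. Hence
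\begin{equation}\label{eq:slope}
|\langle\nabla_1c(\zeta_l)-\nabla_1c(\zeta_0),\xi_{l+1}-\xi_l\rangle|\le w_{\zeta_l}(\xi_{l+1}-\xi_l)\le\sigma\tau .
\end{equation}
The analogous bounds hold in the second factor.

Step III. Every allowed pair $z=(x,y)$ is connected. Take the chain given by Lemma \ref{lem:hier}(b). By \eqref{eq:drift}, $[\xi_l-\zeta_l^1]_{\zeta_l}\le1/8$, so each $(\zeta_l,\xi_l)$ is a node. The same holds on the target side. Moreover $\|\zeta_0-z\|_{z,\tau}\le1/8$ and $g_+(z)=0$, so Lemma \ref{lem:local}(c) gives $g_+(\zeta_0)\le\tau$. Thus $\zeta_0$ has a hub, and a path leads from $x$ to $y$ through it.

Step IV. Every path is accurate. Consider any path from $x\in X$ to $y\in Y$, and put $z=(x,y)$. Its two halves follow two chains, possibly different, which end at the same cell $\zeta_0$ with a hub. By \eqref{eq:drift} and the definition of the nodes,
\[
\|z-\zeta_0\|_{\zeta_0}\le2\big(\tfrac18+\tfrac1{16}\big)<\tfrac12 .
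\]
Lemma \ref{lem:local}(c) gives $g_+(z)\le3\tau=\eps$.

Now replace every slope along the path by the slope at $\zeta_0$. By \eqref{eq:slope}, this changes the total weight by at most $2(L+1)\sigma\tau\le\tau/8$. The new weight telescopes to
\[
c(\zeta_0)+\langle\nabla c(\zeta_0),z-\zeta_0\rangle,
\]
which is within $\tau/2$ of $c(z)$ by Lemma \ref{lem:local}(c). So the original weight is within $\tau$ of $c(z)$.

Step V. We turn the weights into nonnegative lengths. Add $\tau$ to each arc entering a hub. Then round every weight up to a multiple of $\tau/(2L+4)$. Every path from $x$ to $y$ now has weight in $[c(x,y),c(x,y)+\eps]$. Delete all arcs and nonterminal nodes that lie on no path from $X$ to $Y$.

For a nonterminal node $u$, let $\phi(u)$ be the least weight of a path from $X$ to $u$. Put $\phi=0$ on the terminals. Give the arc from $u$ to $v$ the length
\[
\ell=\text{weight}+\phi(u)-\phi(v).
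\]
If $v\notin Y$, then $\ell\ge0$ by the definition of $\phi$. If $v\in Y$, then $\ell$ is the weight of a path from $X$ to $v$, which is nonnegative because $c\ge0$. Totals along paths from $X$ to $Y$ are unchanged. This proves \eqref{eq:accurate}.
\end{proof}

\subsection{An almost-linear time solver}

We count arithmetic operations on real numbers, including comparisons, square roots and rounding. An \emph{oracle} for a function $F-G\in\DC(1)$ returns the values and subgradients of $F$ and $G$ at any point of $\R^{2d}$ in unit time.

We use the following theorem of van den Brand et al.\ \cite[Theorem 1.1]{Brand}. On a graph with $E$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $K$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $E^{1+o(1)}\log U\log K$.

\begin{theorem}\label{thm:solver}
In the setting of Theorem \ref{thm:main}, suppose that $c$ and $g$ are given by oracles. Suppose that $\ba,\bb$ have integer entries bounded by a fixed polynomial in $n+m+1/\eps$. Then a deterministic algorithm with running time
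\[
(n+m+\eps^{-d})^{1+o(1)}
\]
builds an $\eps$-accurate network and lists the nonzero entries of an exact optimal plan for $L_{\mathrm{sOT}}(\tC)$. The same holds for $L_\gamma(\tC)$ with any $\gamma\ge0$, and for $V(\theta;\tC)$ with any integer $0\le\theta\le\bar\theta(\tC)$.
\end{theorem}

\begin{proof}
Build the hierarchy with $k=\lceil\sqrt L\rceil$. Each candidate is compared with a list of $O(2^{dk})$ cells, and each cell needs one application of Lemma \ref{lem:proxy}. By Lemma \ref{lem:hier}(c) and \eqref{eq:size}, the size of the network and the time to build it are at most
\[
O(n+m)+\eps^{-d}\exp\big(O(\sqrt{\log(1/\eps)})\big).
\]
Step V takes linear time because the graph is acyclic. In units of $\tau/(2L+4)$, the lengths are integers of size $O(L/\eps)$.

Join a new source to each $x_i$ with capacity $a_i$, and join each $y_j$ to a new sink with capacity $b_j$. Give all other arcs the capacity $\|\ba\|_1$. A maximum flow, which is a special minimum-cost flow, gives $\bar\theta(\tC)$. By Lemma \ref{lem:equiv}, a minimum-cost flow of value $\theta$ gives $V(\theta;\tC)$. To recover a plan, repeatedly remove a path of positive flow. Each removal takes time $O(L)$ and exhausts an arc.

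Finally, $V(\cdot;\tC)$ is convex and piecewise linear with integer breakpoints. Problem \eqref{eq:pen} amounts to minimizing $V(\theta;\tC)-2\gamma\theta$. Bisection does this with logarithmically many flow computations.
\end{proof}

\begin{remark}
The guarantees for the original matrix are those of \eqref{eq:sandwich}. They do not compare $L_{\mathrm{sOT}}(\tC)$ with $L_{\mathrm{sOT}}(\bC)$, since the two problems may transport different masses. If $\tC$ and $\bC$ have the same $\infty$-pattern, the computed plan transports exactly the maximal mass, and its cost is at most $L_{\mathrm{sOT}}(\bC)+\eps\bar\theta(\bC)$.
\end{remark}

\section{Exact $\infty$-patterns on a grid}

In this section, $X=Y=\Omega\cap h\Z^d$ with $0<h\le1/2$. The grid has $N\asymp h^{-d}$ points, and $R>0$ is the cutoff.

\subsection{The $l^1$ cost}

We begin with the cost named in the question of \cite{sOT}. In this polyhedral case, a network of near-linear size can also be obtained from range trees, as in \cite{Cabello}.

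\begin{corollary}\label{cor:l1}
Let $C_{ij}=\|x_i-y_j\|_1$ if $\|x_i-y_j\|_1\le R$, and $C_{ij}=\infty$ otherwise. There is a network with $O(N\log^{d+1}N)$ arcs and $\tC=\bC$.
\end{corollary}

\begin{proof}
Round $R$ down to a multiple of $h$. For $s\in\{\pm1\}^d$, let
\[
g_s(x,y)=\max\big\{\|x-y\|_1-R,\ s_1(y-x)_1,\dots,s_d(y-x)_d\big\}.
\]
This function is convex and takes values in $h\Z$ on $X\times Y$. Theorem \ref{thm:main}, with zero cost and accuracy $h/2$, gives a graph connecting exactly the pairs with $g_s\le0$. Give weight $\langle s,x\rangle$ to the arc leaving $x$, weight $-\langle s,y\rangle$ to the arc entering $y$, and weight zero to all other arcs. Every path from $x$ to $y$ then has weight $\|x-y\|_1$. Join the $2^d$ graphs at their terminals, and use the potential $\phi$ of Step V to make the lengths nonnegative.
\end{proof}

\subsection{The quadratic cost with a Euclidean cutoff}

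For a Euclidean cutoff, many grid pairs lie very close to the threshold. We treat them by folding the different directions of displacement onto a single copy of the network of Theorem \ref{thm:main}. This creates unintended paths, but all of them join allowed pairs. Harmless redundancy of a related kind is exploited in range searching over idempotent semigroups \cite{Idempotence}. The lemma below holds for arbitrary point sets, with the cutoff normalized to $2$.

\begin{lemma}\label{lem:fold}
Let $d\ge2$ and $0<\eta\le1/2$. Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ be points of $[0,6]^d$. Put $C_{ij}=|x_i-y_j|^2$ if $|x_i-y_j|\le2$, and $C_{ij}=\infty$ otherwise. Let $I$ be the number of pairs with $4-\eta^3<|x_i-y_j|^2\le4$. There is a network with $\bC\le\tC\le\bC+\eta^2$ and with at most
\[
I+O\big((n+m)\eta^{1-d}+\eta^{-2d-1}\log^{d+1}(1/\eta)\big)
\]
arcs.
\end{lemma}

\begin{proof}
We join several networks at their terminals. No arc enters a source or leaves a target, so every path stays in one of these networks.

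Step I. Apply Theorem \ref{thm:main} with $c=|x-y|^2$, $g=|x-y|^2-4+\eta^2$ and accuracy $\eta^2$. The resulting network joins only allowed pairs. It serves those with $|x-y|^2\le4-\eta^2$ within the stated error. Add a direct arc of length $4$ for each of the $I$ pairs in the statement.

It remains to build a graph that joins only allowed pairs, and that joins all pairs with
\begin{equation}\label{eq:shell}
4-\eta^2\le|x-y|^2\le4-\eta^3 .
\end{equation}
We then give length $4$ to its arcs leaving the sources, and length $0$ to its other arcs.

Step II. Let $\mathcal S$ be an $\eta$-dense and $\eta/2$-separated subset of the unit sphere. It has $O(\eta^{1-d})$ elements. For $e\in\mathcal S$, choose an index $k(e)$ with $|e_{k(e)}|\ge d^{-1/2}$. Let $\mathcal L_k$ be the lattice with spacing $\eta^2$ in coordinate $k$ and spacing $\eta$ in the other coordinates. Put $a=4d$ and
\[
P_e=\{u\in\R^d:\ |\langle u,e\rangle|\le a\eta^2,\ |u^\perp|\le a\eta\},
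\]
where $u^\perp$ is the component of $u$ orthogonal to $e$. For $o\in\mathcal L_{k(e)}$, the \emph{block} $(o,e)$ consists of the sources in $o+e+P_e$ and the targets in $o-e+P_e$.

For a given $e$, each point belongs to $O(1)$ blocks. Indeed, there are $O(1)$ choices for the coordinates of $o$ other than $k(e)$, and then $O(1)$ choices for the remaining one.

Each pair satisfying \eqref{eq:shell} lies in a common block. To see this, write $x=q+\varrho\omega$ and $y=q-\varrho\omega$, with $|\omega|=1$ and $1-\eta^2/4\le\varrho\le1$. Choose $e\in\mathcal S$ with $|e-\omega|\le\eta$. The vector $\varrho\omega-e$ has a component of size at most $\eta^2$ along $e$, and at most $\eta$ orthogonal to $e$. Define $o$ by rounding the coordinates of $q$ other than $k(e)$ to $\eta\Z$, and choosing the remaining one in $\eta^2\Z$ so that $|\langle q-o,e\rangle|\le\eta^2$. Then $|q-o|\le3d\eta$. Hence $(q-o)\pm(\varrho\omega-e)\in P_e$, as required.

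Step III. Color $\mathcal S$ with $O(1)$ colors, so that distinct directions of the same color are at least $8a\eta$ apart. A \emph{group} consists of all blocks with a given center $o$ and a given color. There are $O(\eta^{-d-1})$ nonempty groups.

Let $x=o+e+u$ and $y=o-\bar e+v$ come from different blocks of one group. Then $|u|,|v|\le2a\eta$, and
\[
|x-o|^2,\ |y-o|^2\le1+4a^2\eta^2,\qquad |x+y-2o|\ge|e-\bar e|-4a\eta\ge4a\eta .
\]
By the parallelogram law,
\begin{equation}\label{eq:cross}
|x-y|^2=2|x-o|^2+2|y-o|^2-|x+y-2o|^2\le4 .
\end{equation}
So every such pair is allowed.

Step IV. For each $e$, identify $e^\perp$ isometrically with $\R^{d-1}$. To a source $x=o+e+u$ and a target $y=o-e+v$ of the block $(o,e)$, assign the folded points
\[
\hat x=(u^\perp/\eta,\ \langle u,e\rangle/\eta^2),\qquad \hat y=(v^\perp/\eta,\ \langle v,e\rangle/\eta^2)
\]
in $[-a,a]^d$. With $\Delta=\hat x-\hat y$, we have
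\[
|x-y|^2-4=\eta^2G(\hat x,\hat y),\qquad G=4\Delta_d+\eta^2\Delta_d^2+\sum_{j<d}\Delta_j^2 .
\]
The function $G$ is a convex quadratic with bounded coefficients, and it does not depend on the block.

For each group, apply Theorem \ref{thm:main} once to the folded points of all its blocks, with zero cost, constraint $G+\eta$ and accuracy $\eta$. Identify each folded terminal with the original point. A path between points of the same block has $G\le0$, so it joins an allowed pair. A path between points of different blocks joins an allowed pair by \eqref{eq:cross}. A pair satisfying \eqref{eq:shell} has $G\le-\eta$ in its common block, so it is connected.

These graphs have $O((n+m)\eta^{1-d})$ terminal arcs in total. Each group contributes $O(\eta^{-d}\log^{d+1}(1/\eta))$ further arcs. Together with Step I, this gives the stated size.
\end{proof}

The next theorem concerns the cost matrix used in the experiments of \cite{sOT}.

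\begin{theorem}\label{thm:exact}
Let $d\in\{2,3\}$, and let $X=Y$ be the grid above. Put $C_{ij}=|x_i-y_j|^2$ if $|x_i-y_j|\le R$, and $C_{ij}=\infty$ otherwise. There is a network with
\[
\bC\le\tC\le\bC+Rh
\]
and with at most $N^{(2d+1)/(d+2)+o(1)}$ arcs, uniformly in $R$. If the masses are integers bounded by a fixed polynomial in $N$, the following can be computed deterministically in time $N^{(2d+1)/(d+2)+o(1)}$:
\begin{enumerate}
\item[(a)] a plan that uses only allowed pairs, has exactly the maximal mass $\bar\theta(\bC)$, and costs at most $L_{\mathrm{sOT}}(\bC)+Rh\,\bar\theta(\bC)$;
\item[(b)] the exact Euclidean $\infty$-Wasserstein distance between $\ba$ and $\bb$, if their total masses agree.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $R\le\sqrt d$. Put $r=R/h\lesssim N^{1/d}$. If $r<4$, there are $O(N)$ allowed pairs, and direct arcs suffice.

Otherwise, divide the sources among $O(N/r^d)$ cubes of side $R$. The targets allowed for one such cube lie in the concentric cube of side $3R$. Rescale by $2/R$, and apply Lemma \ref{lem:fold} to these $O(r^d)$ points with $\eta=r^{-d/(d+2)}$.

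An integer of size at most $r^2$ has at most $r^{o(1)}$ representations as a sum of two squares \cite[Theorem 338]{HardyWright}. It therefore has at most $r^{d-2+o(1)}$ representations as a sum of $d$ squares. For the pairs counted by $I$, the integer $|x_i-y_j|^2/h^2$ lies in an interval of length $r^2\eta^3/4$. Since $r^2\eta^3\ge1$, we get $I\le r^{2d+o(1)}\eta^3$. By the choice of $\eta$,
\[
r^{2d}\eta^3=r^d\eta^{1-d}=\eta^{-2d-1}=r^{d(2d+1)/(d+2)} .
\]
The total number of arcs is thus at most
\[
N\,r^{d(d-1)/(d+2)+o(1)}\le N^{(2d+1)/(d+2)+o(1)} .
\]
In the original units, the error in the cost is at most $\eta^2R^2/4\le Rh/4$. Paths have $O(\log N)$ arcs. We can therefore round all lengths up to multiples of a common unit of order $Rh/\log N$, keeping the error below $Rh$.

For the running time, build each copy of the basic network as in Theorem \ref{thm:solver}. Its data are explicit quadratics, so oracles are available. The directions and their colors are found greedily in time $O(\eta^{-2(d-1)})$. The blocks containing a point are listed in constant time per direction. The displacement vectors of the direct arcs are found by scanning $O(r^d)$ lattice vectors. The flow computation in Theorem \ref{thm:solver} then gives (a).

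The distance in (b) is the least cutoff for which all mass can be transported. Its square lies in $h^2\Z\cap[0,d]$, so bisection finds it with $O(\log N)$ applications of (a).
\end{proof}

\section{sOT barycenter}

We return to general $X,Y\subset\Omega$. Let $\bb_1,\dots,\bb_J$ be masses on $Y$, and let $\lambda_1,\dots,\lambda_J>0$ have sum one. The sOT barycenter problem of \cite{sOT} seeks a mass $\ba$ on $X$ and plans $\bP_j\ge0$ with $\bP_j\one=\ba$ and $\bP_j^T\one\le\bb_j$. It first maximizes $\|\ba\|_1$, and then minimizes $\sum_j\lambda_j\langle\bP_j,\bC\rangle$. Its penalized form, under the same constraints, is
\[
B_\gamma(\bC)=\min\ \sum_{j=1}^J\Big(\lambda_j\langle\bP_j,\bC\rangle+\gamma\|\bb_j-\bP_j^T\one\|_1\Big).
\]

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $B_\gamma(\tC)$ is a minimal flux problem for $J$ fluxes with a common divergence on $X$. It has $O(J(n+m+\eps^{-d}\log^{d+1}(1/\eps)))$ unknowns, and
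\[
B_\gamma(\bC^\eps)\le B_\gamma(\tC)\le B_\gamma(\bC)+\eps\min_j\|\bb_j\|_1 .
\]
Suppose moreover that $J=2$, that the assumptions of Theorem \ref{thm:solver} hold for $\bb_1,\bb_2$, and that the weights are rational with polynomially bounded denominators. Then an exact sOT barycenter for the matrix of an $\eps$-accurate network can be computed in time $(n+m+\eps^{-d})^{1+o(1)}$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:equiv} to each $\bP_j$, and use \eqref{eq:accurate}. For $J=2$, take two copies of the network, with lengths multiplied by $\lambda_1$ and $\lambda_2$. Reverse the first copy and glue the two along $X$. The condition $\bP_1\one=\bP_2\one$ becomes conservation of flow on $X$. A minimum-cost maximum flow from $\bb_1$ to $\bb_2$ therefore solves the problem, and the barycenter is the flow through $X$.
\end{proof}

\section{Sharpness of the size}

We finally show that the exponent in Theorem \ref{thm:main} is optimal, and that it deteriorates below two derivatives. The lower bound is a counting argument of the kind standard for rectifier networks \cite{JuknaSergeev}.

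\begin{theorem}\label{thm:sharp}
Let $0\le\alpha\le1$, and let $\eps>0$ be sufficiently small in terms of $d$. Consider functions $c\ge0$ and $g$ of norm at most $1$ in $C^{1,\alpha}(\R^{2d})$.
\begin{enumerate}
\item[(a)] For all such $c,g$ and all $X,Y\subset\Omega$, there is an $\eps$-accurate network with $n+m+O(\eps^{-2d/(1+\alpha)}\log^{d+1}(1/\eps))$ arcs.
\item[(b)] Let $X=Y=\Omega\cap h\Z^d$ with $h\le\eps^{1/(1+\alpha)}$. For some such $c,g$, the number $E$ of arcs of every $\eps$-accurate network satisfies
\[
E\gtrsim\eps^{-2d/(1+\alpha)}/\log(1/\eps).
\]
There is an example with $g=0$ and an example with $c=0$. For $\alpha=1$, these examples also belong to $\DC(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Convolve $c$ and $g$ with an even smooth probability density supported in the ball of radius $\rho=(\eps/3)^{1/(1+\alpha)}$. The results $c_\rho,g_\rho$ are within $\eps/3$ of $c,g$, and their second derivatives are $O(\rho^{\alpha-1})$. By Remark \ref{rem:dc}, they belong to $\DC(\Lambda)$ with $\Lambda\asymp\rho^{\alpha-1}$. Apply Theorem \ref{thm:main} to $c_\rho+\eps/3$ and $g_\rho-\eps/3$ with accuracy $\eps/3$. The network is $\eps$-accurate for $c,g$, and $\Lambda/\eps\asymp\eps^{-2/(1+\alpha)}$.

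(b) Fix a smooth $\varphi\ge0$ supported in $(-1/2,1/2)^{2d}$ with $\varphi(0)=1$. Let $\rho$ be the least multiple of $h$ with $\rho^{1+\alpha}\ge A\eps$, where $A$ is a large constant depending on $d$. The subgrid $X_0=\Omega\cap\rho\Z^d$ has $K\asymp\eps^{-d/(1+\alpha)}$ points. For $S\subset X_0\times X_0$, put
\[
f_S(z)=4\eps\sum_{p\in S}\varphi\big((z-p)/\rho\big).
\]
Its $C^{1,\alpha}$ norm is $O(1/A)$. If $\alpha=1$, it becomes convex after adding $O(1/A)\sqrt{1+|z|^2}$, so it lies in $\DC(1)$. On $X_0\times X_0$, it equals $4\eps$ on $S$ and $0$ off $S$. Take $(c,g)=(f_S,0)$ for all $S$, or $(c,g)=(0,f_S)$ for all $S$.

Suppose that each $S$ has an $\eps$-accurate network with at most $E\le K^2$ arcs. In either case, the network distance of a pair of $X_0\times X_0$ is at least $4\eps$ on $S$ and at most $\eps$ off $S$. Truncate each length at $4\eps$, and round it up to a multiple of $\eps/K^2$. The distances are now at least $4\eps$ on $S$ and at most $2\eps$ off $S$. So the rounded network determines $S$.

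Apart from the $2K$ terminals in the copies of $X_0$, at most $2K^2$ nodes meet an arc. After numbering them, each arc has at most $(4K^2)^2(4K^2+1)\le80K^6$ descriptions. Therefore $(81K^6)^E\ge2^{K^2}$, that is, $E\gtrsim K^2/\log K$.
\end{proof}

\begin{remark}
With $\eps=h$, the worst-case size in $C^{1,\alpha}$ is $N^{2/(1+\alpha)}$ up to logarithms. It is near-linear only for $\alpha=1$. With $\alpha=1$ and $\eps=h^2$, some instances need a number of arcs of order at least $N^2/\log N$. Hence the tolerance in Theorem \ref{thm:main} cannot be removed for the whole class, either in the cost or in the constraint.
\end{remark}

\section{Conclusion and Discussion}

We have shown that, in fixed dimension, forbidden pairs are compatible with a minimal flux formulation of near-linear size at mesh accuracy. The property that makes this possible is a decomposition of the cost and of the constraint into Lipschitz convex functions. The same construction yields an unregularized solver and a formulation of the sOT barycenter problem. After folding, it enforces a Euclidean cutoff exactly on grids in dimensions two and three.

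Several questions remain. Our running times are asymptotic, the constants grow quickly with $d$, and we report no numerical experiments. It would be useful to test first-order $l^1$ solvers such as that of \cite{LiRyu} on \eqref{eq:flux}. We do not know whether the exponent $5/4$ in Theorem \ref{thm:exact} is optimal, or whether it holds for arbitrary planar point sets. For three or more marginals, the barycenter formulation is small, but it is no longer a single flow problem, and we have no almost-linear time algorithm for it.

\end{document}
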